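# Piecewise Quadratic Statistics and the Scope of the Completely Positive Cross Moment Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Teo and Zheng gave a completely positive program for the largest expected optimal value of a bounded mixed 0-1 linear program whose nonnegative objective has known first and second moments. We ask which further expectations can be prescribed. Consider continuous statistics that are bounded below by a quadratic and that each leave out at least seven coefficients. We prove that a completely positive program, with the data on its right-hand side, gives the tight bound off the relative boundary of the moment set if and only if every statistic is piecewise quadratic on finitely many polyhedra. For piecewise quadratic statistics of any number of coefficients, we give the program explicitly. Thus partial second moments about fixed targets can be added to the model. In contrast, with five or more random coefficients, the third moment of a single one cannot be added, whatever the order of the cone.

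**Keywords.** Mixed 0-1 linear program; Generalized moments; Completely positive program; Conic lift

## 1. Introduction

Many performance measures under uncertainty, such as the completion time of a project, are optimal values of a problem

$$
Z(\tilde c)=\max_{x\in\mathcal X}\tilde c^Tx,\qquad 
\mathcal X=\{x\in\mathbb R^n_+ : a_i^Tx=b_i\ (i\le m),\ x_j\in\{0,1\}\ (j\in\mathcal B)\},
\tag{1.1}
$$

with a random vector $\tilde c\ge0$. Natarajan, Teo and Zheng [13, Theorem 3.3] expressed the supremum of $\mathbf E[Z(\tilde c)]$, given the first two moments of $\tilde c$, as a completely positive program of order $2n+1$. They called it the Completely Positive Cross Moment Model (CPCMM).

Two moments say little about asymmetry or tails. It is natural to sharpen the bound by also prescribing $\mathbf E[g_l(\tilde c)]$ for some functions $g_1,\dots,g_L$, which we call *statistics*. Since completely positive programs already encode many NP-hard problems, one might expect a large enough cone to accommodate any polynomial statistic.

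We prove a dichotomy instead. Call $g$ *piecewise quadratic* if $\mathbb R^n_+$ is a finite union of closed polyhedra on each of which $g$ is a polynomial of degree at most two.

- Piecewise quadratic statistics can always be added. If they are built from $r$ positive-part operations, a cone of order $2n+2r+1$ gives the tight bound off the relative boundary of the moment set (Theorem 3.3).
- Among continuous statistics that are bounded below by a quadratic and each involve at most $n-7$ coefficients, no others can be added (Theorem 4.7).

The second statement concerns all completely positive programs whose right-hand side is linear in the data, with any number of auxiliary variables. It is the main contribution and uses no complexity assumption. For one third moment and $n\ge5$, we also give an instance in which the bound cannot be represented even if the program is only required to be correct on interior data (Theorem 6.1).

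**Structure of the paper.** Earlier work is discussed in §2. The program is constructed in §3, and necessity is proved in §4. Nonpolyhedral feasible regions and approximations are treated in §5. In §6 we apply the results to order statistics and project networks, and §7 concludes.

**Notations and Definitions.** We write $A\bullet B=\operatorname{tr}(A^TB)$, $Q[u]=u^TQu$ and $t^+=\max(t,0)$. The vector of ones is $e$. The completely positive cone $\mathcal{CP}_N$ consists of the sums of matrices $uu^T$ with $u\in\mathbb R^N_+$. Its dual is the copositive cone $\mathcal{CO}_N$. The dual of a cone $\mathcal K$ is $\mathcal K^*$. A *quadratic* is a polynomial of degree at most two. The *psd rank* of a matrix $S$ is the least $\rho$ such that $S_{ab}=A_a\bullet B_b$ for positive semidefinite $\rho\times\rho$ matrices $A_a,B_b$.

## 2. Literature Review

### 2.1. Related Moment Models

**Marginal moments.** For pure 0-1 problems, Bertsimas, Natarajan and Teo [1] handle marginal moments of any order by semidefinite programming. Their model does not constrain cross moments.

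**Cross moments.** CPCMM builds on Burer's reformulation of mixed-binary quadratic programs [7]. Later work gave smaller formulations for unrestricted support [12], and treated partially known correlations [15] and Wasserstein ambiguity [20]. Unluturk, Padmanabhan and Natarajan [19] recently treated maxima of random quadratics, given means, variances and lower bounds on covariances. Closest to §3, Natarajan, Sim and Uichanco [11] use second moments of the positive and negative parts of demands in newsvendor problems.

**Higher moments.** Polynomial problems of higher degree admit reformulations over completely positive *tensors* [16]. We are not aware of an earlier result deciding whether the matrix cone can express a third moment in CPCMM.

### 2.2. Completely Positive Programs and Conic Lifts

Brown, Schmerling, Azizan and Pavone [6] encode networks of positive-part operations, on bounded inputs, by complementarity inside a completely positive matrix. Section 3 combines their encoding with the limiting construction of [13].

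The link between lifts and factorizations is due to Gouveia, Parrilo and Thomas [9]. Scheiderer [18] showed that some convex semialgebraic sets have no semidefinite representation. We borrow the idea of studying a lift through semialgebraic selections from him and from Fawzi [8]. Two results on $\mathcal{CO}_5$ will be used.

**(F1)** (Bodirsky, Kummer and Thom [4]) The cone $\mathcal{CO}_5$ is not a projection of a spectrahedron.

**(F2)** (Hildebrand [10]) Every matrix on an extreme ray of $\mathcal{CO}_5$ has a positive semidefinite $3\times3$ principal submatrix.

Fact (F2) is read off from the classification in [10]. An extreme matrix is positive semidefinite, or has a single nonzero pair of off-diagonal entries, or has, after permutation and positive diagonal scaling, the leading block

$$
\begin{pmatrix}1&-\cos a&\cos(a+b)\\-\cos a&1&-\cos b\\ \cos(a+b)&-\cos b&1\end{pmatrix}.
$$

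This is a Gram matrix of three vectors in the plane. The Horn matrix has $a=b=0$.

We also use standard facts about semialgebraic sets and functions [3]: quantifier elimination, semialgebraic choice, analyticity on a dense open semialgebraic set, and Puiseux expansions in one variable.

## 3. The Cross Moment Model with Additional Statistics

### 3.1. Problem Notations and Assumptions

Put $\hat c=(1,c)$ and $\phi(c)=(\hat c\hat c^T,g_1(c),\dots,g_L(c))$. The data are $\theta=(M,\gamma)$, where $M_{00}=1$ and the rest of $M$ holds the first two moments. The *moment set* $\Theta$ is the convex set of all finite expectations $\mathbf E[\phi(\tilde c)]$ with $\tilde c\ge0$. We study

$$
Z_P(\theta)=\sup\{\mathbf E[Z(\tilde c)]:\ \tilde c\ge0,\ \mathbf E[\phi(\tilde c)]=\theta\},\tag{P}
$$

with $\sup\emptyset=-\infty$.

**Assumptions.**

- (A1) Each $g_l$ is continuous on $\mathbb R^n_+$ and bounded below by a quadratic.
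- (A2) The linear constraints of $\mathcal X$, including $x\ge0$, imply $x_j\le1$ for $j\in\mathcal B$.
- (A3) $\mathcal X$ is nonempty and bounded.

The last two are taken from [13]. A *completely positive representation* of (P) is a program

$$
V(\theta)=\sup\{C\bullet X:\ \mathcal A(X)=\mathcal D(\theta),\ X\in\mathcal{CP}_N\}\tag{3.1}
$$

such that $V(\theta)=Z_P(\theta)$ for all $\theta$ off the relative boundary of $\Theta$. Here $N$, $C$ and the linear maps $\mathcal A,\mathcal D$ do not depend on $\theta$. In particular, the program must be infeasible outside $\overline\Theta$, as CPCMM is.

The form (3.1) is not restrictive. Diagonal blocks provide several cones and slack variables. Differences provide free variables, and the map $X\mapsto(I,-I)X(I,-I)^T$ provides semidefinite blocks.

### 3.2. Formulation

A *system of $r$ hinges* is a recursion

$$
h_i=\ell_i(\alpha,c,h_1,\dots,h_{i-1})^+,\qquad i=1,\dots,r,
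$$

with linear forms $\ell_i$. It defines a continuous, positively homogeneous map $w(\alpha,c)=(\alpha,c,h(\alpha,c))$. The following fact rests on Billera's description of continuous splines [2].

**Proposition 3.1.** *If $g_1,\dots,g_L$ are piecewise quadratic, there are a system of hinges and symmetric matrices $G_l$ such that $g_l(c)=G_l[w(1,c)]$.*

*Proof.* Systems can be concatenated, so consider one statistic $g$. Homogenize the hyperplanes that define its pieces. They subdivide $\mathbb R^{n+1}_+$ into cones, which we refine to a simplicial fan. On each maximal cone, $\alpha^2g(c/\alpha)$ is given by a quadratic form.

A facet shared by two maximal cones meets the open orthant, so their forms agree on it. Two maximal cones with a common point are joined by a chain of such adjacent cones, all containing that point. Hence the forms define a single function $\hat g$ on $\mathbb R^{n+1}_+$.

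Choose a generator $\nu$ of each ray of the fan. Let $\lambda_\nu$ be linear on each cone, equal to one at $\nu$ and zero at the other generators. Polarization on each cone gives

$$
\hat g=\tfrac12\sum_{\nu,\nu'}\big(\hat g(\nu+\nu')-\hat g(\nu)-\hat g(\nu')\big)\lambda_\nu\lambda_{\nu'}.
$$

A continuous piecewise linear function on a convex domain is a maximum of minima of its linear pieces [14]. Since $\max(a,b)=a+(b-a)^+$, each $\lambda_\nu$ is linear in $w$ for a suitable system. ∎

Index a matrix $X$ by the variables $(\alpha,c,h,h^-,x)$, and let $w=(\alpha,c,h)$. For a quadratic form $q$ in these variables with matrix $Q$, write $\langle q\rangle=Q\bullet X$. Our program is

$$
\begin{aligned}
Z_C(\theta)=\max\quad&\langle c^Tx\rangle\\
\text{s.t.}\quad&\langle(a_i^Tx-b_i\alpha)^2\rangle=0&&i\le m\\
&\langle x_j(\alpha-x_j)\rangle=0&&j\in\mathcal B\\
&\langle(h_i-h_i^--\ell_i)^2\rangle=\langle h_ih_i^-\rangle=0&&i\le r\\
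&\langle(\alpha,c)(\alpha,c)^T\rangle=M,\quad\langle G_l[w]\rangle=\gamma_l&&l\le L\\
&X\in\mathcal{CP}_{2n+2r+1}.
\end{aligned}\tag{C}
$$

For $r=L=0$ it is equivalent to CPCMM.

### 3.3. Tightness

The next proposition adapts the arguments of [6, 7].

**Proposition 3.2.** *Assume (A2) and (A3). Let $X$ satisfy the first three lines of constraints in (C). Every vector $(\alpha,c,h,h^-,x)$ in a completely positive decomposition of $X$ satisfies $h=h(\alpha,c)$, $h_i^-=h_i-\ell_i$ and $x\in\alpha\mathcal X$.*

*Proof.* The squares and the products $h_ih_i^-$ are nonnegative, so they vanish on each vector. This gives the claims about $h$ and $h^-$ by induction, and also $a_i^Tx=b_i\alpha$.

If $\alpha=0$, then $x$ is a recession direction of the linear constraints. By (A2) it vanishes on $\mathcal B$, and then (A3) gives $x=0$. If $\alpha>0$, then (A2) gives $x_j\le\alpha$ on $\mathcal B$. Thus all terms $x_j(\alpha-x_j)$ are nonnegative, and they vanish as well. ∎

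**Theorem 3.3.** *Assume (A2) and (A3), and let $g_l(c)=G_l[w(1,c)]$ for a system of $r$ hinges. Then $Z_C$ is the smallest upper semicontinuous majorant of $Z_P$, and (C) attains its value whenever it is feasible. In particular, (C) is a completely positive representation of (P).*

*Proof.* **Step 1: Upper bound.** Given $\tilde c$, choose a measurable optimal solution among the finitely many vertices of $\operatorname{conv}\mathcal X$. The second moment matrix of $(1,\tilde c,h,h^-,x)$ is feasible in (C). Hence $Z_C\ge Z_P$.

By Proposition 3.2, $\operatorname{tr}X$ is at most a constant times $\operatorname{tr}M$ on the feasible set. Compactness gives attainment and upper semicontinuity of $Z_C$.

**Step 2: Approximating distributions.** Decompose an optimal $X$ into vectors indexed by $k$. For $\epsilon>0$, put mass $(\alpha_k+\epsilon)^2$ at $c_k/(\alpha_k+\epsilon)$. The integral of $g_l$ is

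$$
\sum_kG_l[w(\alpha_k+\epsilon,c_k)]\longrightarrow\gamma_l\qquad(\epsilon\downarrow0).
$$

Likewise the moment matrix tends to $M$, so the total mass tends to one. The integral of $Z$ is

$$
\sum_k(\alpha_k+\epsilon)Z(c_k)\ge\sum_kc_k^Tx_k=Z_C(\theta).
$$

Normalizing gives data $\theta_\epsilon\to\theta$ with $\liminf Z_P(\theta_\epsilon)\ge Z_C(\theta)$. This identifies $Z_C$ as the smallest majorant.

**Step 3: Equality.** The function $Z_P$ is finite and concave on $\Theta$, hence continuous on its relative interior. There $Z_C=Z_P$. Outside $\overline\Theta$ both equal $-\infty$. ∎

**Remark.** The boundary must be excluded, even in [13, Theorem 3.3]. For $z\in\{0,1\}^3$ let $v_z=(e^Tz,z,e-z)$, and put

$$
M=\tfrac1{12}\sum_{e^Tz\text{ odd}}v_zv_z^T=\tfrac1{12}\sum_{e^Tz\text{ even}}v_zv_z^T.
$$

These moments force $c_jc_{j+3}=0$, $c_1+c_2+c_3=1$ and $c_1+c_4=c_2+c_5=c_3+c_6$. So $\hat c$ is supported on the points $v_z/e^Tz$ with $z\ne0$. The displayed identity is the only linear dependence among the $v_zv_z^T$, so the odd sum gives the only feasible distribution. For $Z=\max(c_4,c_5,c_6)$ it yields $Z_P=1/4$, whereas the even sum yields $Z_C\ge1/2$.

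## 4. Necessity of Piecewise Quadratic Statistics

A *shadow of order $N$* is a cone $\pi(E\cap\mathcal{CP}_N)$, where $E$ is a subspace and $\pi$ is linear. We say that a closed convex semialgebraic cone has *bounded order* if it can be approximated arbitrarily well by shadows of one fixed order. Distance here is the Hausdorff distance between intersections with the unit ball. The closure of a shadow has bounded order.

The proof compares two facts. A cone of bounded order behaves, on finitely many regions, like a semidefinite one for the inequalities that are tight in the region. A cubic term, however, lets us extend a large class of copositive forms to inequalities that are tight in such a region. Together these contradict (F1).

### 4.1. Semidefinite Factorizations

Let $\mathcal Q$ be the set of strictly copositive $5\times5$ matrices whose trailing $3\times3$ block is positive definite. Part (i) below is a version of the rescaling in [5].

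**Proposition 4.1.**

*(i) A matrix with psd rank at most $\rho$ and entries at most one has factors with $\operatorname{tr}A_a\le1$ and $\operatorname{tr}B_b\le\rho$. Hence the matrices of a given size with psd rank at most $\rho$ form a closed set.*

*(ii) The finite matrices $(Q_a[1,s_b,y_b])_{a,b}$, with $Q_a\in\mathcal Q$ and positive $(s_b,y_b)\in\mathbb R\times\mathbb R^3$, have unbounded psd rank.*

*Proof.* (i) Restrict all factors to the range of $\sum_bB_b$. Let $\bar B$ maximize the determinant on $\operatorname{conv}\{B_b\}$. Optimality gives $\operatorname{tr}(\bar B^{-1}B_b)\le\rho$. The factors $\bar B^{1/2}A_a\bar B^{1/2}$ and $\bar B^{-1/2}B_b\bar B^{-1/2}$ have the required traces. Closedness follows by compactness.

(ii) Suppose the ranks are at most $\rho$. By scaling and (i), the same holds for all finite matrices $(Q_a[u_b])$ with $Q_a\in\overline{\mathcal Q}$ and $u_b\ge0$ of norm at most one. The trace bounds and Tychonoff's theorem give positive semidefinite $A(Q),B(u)$ with $Q[u]=A(Q)\bullet B(u)$ for all such $Q,u$ simultaneously. Define

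$$
\mathcal T=\{Q:\ \exists A\succeq0\text{ such that }Q[u]=A\bullet B(u)\text{ for all }u\ge0,\ \|u\|\le1\}.
$$

The equations define a subspace of pairs $(Q,A)$, so $\mathcal T$ is a projected spectrahedron. Moreover $\overline{\mathcal Q}\subseteq\mathcal T\subseteq\mathcal{CO}_5$.

Adding small multiples of $I$ shows that $\overline{\mathcal Q}$ contains every copositive matrix with a positive semidefinite trailing block. By (F2), the sum of the finitely many permuted copies of $\mathcal T$ is $\mathcal{CO}_5$. This contradicts (F1). ∎

Given a map $\Phi:U\to\mathcal K$, call a function on $U$ *valid* if it is a pointwise limit of functions $\ell\circ\Phi$ with $\ell\in\mathcal K^*$.

**Proposition 4.2.** *Let $\mathcal K$ have bounded order and let $\Phi:U\to\mathcal K$ be semialgebraic. There are an integer $\rho$ and a finite semialgebraic partition of $U$ with the following property. If finitely many points $t_b$ lie in one part, and each of finitely many valid functions $f_a$ vanishes somewhere in that part, then $(f_a(t_b))$ has psd rank at most $\rho$.*

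*Proof.* **Step 1: The partition.** Choose shadows $K_\eta=\pi_\eta(E_\eta\cap\mathcal{CP}_N)$ within distance $\eta$ of $\mathcal K$, semialgebraically in $\eta>0$. Put $R=N(N+1)/2$. By Carathéodory's theorem and semialgebraic choice, there is a semialgebraic $Y(t,\eta)\in\mathbb R_+^{N\times R}$ with

$$
YY^T\in E_\eta,\qquad\|\pi_\eta(YY^T)-\Phi(t)\|\le2\eta\|\Phi(t)\|.
$$

For fixed $t$, each $Y_{ij}(t,\eta)$ is either zero for all small $\eta$, or asymptotic to a positive multiple of $\eta^{e_{ij}}$ with $e_{ij}$ rational.

Only finitely many exponents occur as $t$ varies. Indeed, take the polynomials describing the graph of $Y_{ij}$, fix $t$, and multiply those that do not become identically zero. The product vanishes on the graph of $Y_{ij}(t,\cdot)$, since that graph has empty interior. Its degree is bounded independently of $t$. Two of its monomials must have the same order along the graph, which leaves finitely many choices for $e_{ij}$.

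Partition $U$ according to the set $I$ of eventually nonzero entries and their exponents. This partition is finite and semialgebraic.

**Step 2: Rescaling.** Fix a part. For $t$ in it, the vector

$$
u(t,\eta)=(\eta^{-e_{ij}}Y_{ij}(t,\eta))_{(i,j)\in I}
$$

has a strictly positive limit $u(t)$. For small $\eta$, column $j$ of $Y$ is $\Lambda_j u(t,\eta)$, where $\Lambda_j=\Lambda_j(\eta)$ is a nonnegative matrix independent of $t$. The map $T_\eta(P)=\sum_j\Lambda_jP\Lambda_j^T$ preserves complete positivity. Put $E'_\eta=T_\eta^{-1}(E_\eta)$.

Let $\ell\in\mathcal K^*$. Since

$$
\operatorname{dist}(\ell,K_\eta^*)=\sup\{-\ell(k):k\in K_\eta,\ \|k\|\le1\}\le\eta\|\ell\|,
$$

there are $\ell_\eta\in K_\eta^*$ tending to $\ell$. The functional $J_\eta=\ell_\eta\circ\pi_\eta\circ T_\eta$ is nonnegative on the completely positive matrices in $E'_\eta$, and

$$
J_\eta(u(t,\eta)u(t,\eta)^T)\to\ell(\Phi(t)).
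$$

**Step 3: Semidefinite certificates.** Fix $t^*$ in the part. Choose $\sigma>0$ smaller than every entry of $u(t^*)$, and write $u=u(t^*,\eta)$ with $\eta$ small. For $\|v\|=\sigma$,

$$
uu^T+vv^T=\tfrac12(u+v)(u+v)^T+\tfrac12(u-v)(u-v)^T
$$

is completely positive. By convexity, so is $uu^T+P$ whenever $P\succeq0$ and $\operatorname{tr}P=\sigma^2$. Therefore

$$
P\longmapsto J_\eta(P)+\big(\sigma^{-2}J_\eta(uu^T)+\eta\big)\operatorname{tr}P
$$

is strictly positive on the nonzero positive semidefinite matrices in $E'_\eta$. By separation, it agrees on $E'_\eta$ with $P\mapsto A_\eta\bullet P$ for some $A_\eta\succeq0$. For every $t$ in the part,

$$
A_\eta\bullet u(t,\eta)u(t,\eta)^T\to\ell(\Phi(t))+\sigma^{-2}\ell(\Phi(t^*))\|u(t)\|^2.
$$

For row $a$, let $t^*$ be a zero of $f_a$, and then let $\ell\circ\Phi$ tend to $f_a$. The last term disappears. So $(f_a(t_b))$ lies in the closure of the matrices of psd rank at most $\rho=NR$. Proposition 4.1(i) completes the proof. ∎

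### 4.2. The Effect of a Cubic Term

Write points of $\mathbb R^5$ as $(s,v)$, with $v=(y,z)\in\mathbb R^3\times\mathbb R$. Call a quadratic *rising* if it has the form

$$
q(s,v)=p(s)+W[v-v_0-sv_1],\qquad W\succ0,\quad v_1>0.\tag{4.1}
$$

This property is preserved by positive scaling of the coordinates and by adding constants. For $\lambda>0$, the function $q+\lambda s^3$ is coercive on $\mathbb R^5_+$.

**Proposition 4.3.** *For $Q\in\mathcal Q$ and $\lambda>0$, there is a rising $q$ with $q(s,y,0)=Q[1,s,y]$ such that $f=q+\lambda s^3$ has minimum zero on $\mathbb R^5_+$ and all its minimizers are strictly positive.*

*Proof.* Complete the square:

$$
Q[1,s,y]=p_0(s)+W_0[y-\bar y(s)],
$$

with $W_0\succ0$ and $\bar y$ affine. Let $C_0>0$ bound the absolute values of the coefficients of $\bar y$, and put $\chi(s)=p_0(s)+\lambda s^3$.

Strict copositivity is an open condition. So we can fix $\epsilon>0$ such that $Q[\alpha,s,y-\epsilon ze]+z^2$ is strictly copositive in $(\alpha,s,y,z)$. Choose $a>0$ with

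$$
\epsilon^2\chi(s)>C_0^2(1+s)^2\qquad(s\ge a).\tag{4.2}
$$

The minimum $\beta=\min_{s>a}\sqrt{\chi(s)}/(s-a)$ is attained, because the ratio tends to infinity at both ends. By (4.2), $\epsilon\beta>C_0$. Define

$$
q=Q[1,s,y-\epsilon ze]+z^2-2\beta z(s-a).
$$

Then

$$
f=\big(\chi(s)-\beta^2(s-a)^2\big)+W_0[y-\epsilon ze-\bar y(s)]+\big(z-\beta(s-a)\big)^2.
$$

Thus $q$ is rising, with $v_1=(\epsilon\beta e+\bar y',\beta)>0$.

For $s\le a$, the choice of $\epsilon$ gives $f>0$ on the orthant. For $s>a$, the three displayed terms are nonnegative. They vanish together exactly when $s$ attains $\beta$, $z=\sqrt{\chi(s)}$ and $y=\epsilon ze+\bar y(s)$. These points are strictly positive by (4.2). ∎

Call a continuous $\psi:[0,\delta]\to\mathbb R$ *cubic-like* if $\psi(s)\ge s^3/2$ throughout and $\psi(s)/s^3\to1$ as $s\downarrow0$. Put $U=(0,\delta)\times(0,\infty)^4$. A *test function* is a function $q+\lambda\psi(s)$, with $q$ rising and $\lambda>0$, that is nonnegative on $\overline U$ and has a zero in $U$.

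**Proposition 4.4.** *Let $\psi$ be cubic-like and let $\Phi:U\to\mathcal K$ be semialgebraic. If every test function is valid, then $\mathcal K$ does not have bounded order.*

*Proof.* Suppose it does, and take $\rho$ and the partition from Proposition 4.2.

**Step 1: A matrix of large rank.** By Proposition 4.1(ii), some matrix $(Q_a[1,s_b,y_b])$ has psd rank greater than $\rho$. This property is open. Choose $\lambda>0$ small, form $f_a=q_a+\lambda s^3$ by Proposition 4.3, and then choose $\zeta>0$ small. With $t_b=(s_b,y_b,\zeta)$, the matrix $(f_a(t_b))$ still has psd rank greater than $\rho$.

The zero sets of the $f_a$ in $\mathbb R^5_+$ are compact and strictly positive. Let $H\subset(0,\infty)^5$ be a compact box whose interior contains them and all the $t_b$.

**Step 2: Replacing the cubic.** For $\tau>0$, let $m_{a,\tau}$ be the minimum of $q_a+\lambda\psi(\tau s)/\tau^3$ on $[0,\delta/\tau]\times\mathbb R^4_+$, and put

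$$
f_{a,\tau}=q_a+\lambda\psi(\tau s)/\tau^3-m_{a,\tau}.
$$

The functions being minimized dominate the coercive function $q_a+\lambda s^3/2$. They converge locally uniformly to $f_a$ as $\tau\downarrow0$. Hence $m_{a,\tau}\to0$, and $f_{a,\tau}$ has a zero in $H$ for small $\tau$.

**Step 3: Moving into one part.** Let $P$ be the product of the nonzero polynomials describing the partition. Fix an integer $\omega>\max(1,\deg P)$ and set

$$
D_\tau=\operatorname{diag}(\tau,\tau^\omega,\tau^{\omega^2},\tau^{\omega^3},\tau^{\omega^4}).
$$

Distinct monomials of $P(D_\tau t)$ carry distinct powers of $\tau$. For small $\tau$, one of them dominates uniformly on $H$. Thus $P$ has no zero on the connected set $D_\tau H\subset U$, and this set lies in one part.

The functions $f_{a,\tau}\circ D_\tau^{-1}$ are test functions with zeros in that part. Applying Proposition 4.2 at the points $D_\tau t_b$ shows that $(f_{a,\tau}(t_b))$ has psd rank at most $\rho$. Letting $\tau\downarrow0$ contradicts Step 1. ∎

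**Corollary 4.5.** *Let $n\ge5$, and let the statistics be polynomials, one of which is $c_1^3$. The closed cone generated by $\Theta$ does not have bounded order. Under (A3), problem (P) has no completely positive representation.*

*Proof.* The cone is semialgebraic by Carathéodory's theorem. Take $\psi=s^3$, $\delta=1$ and $\Phi(s,v)=\phi(s,v,0)$.

Let $f=q+\lambda s^3$ be a test function, with $q$ as in (4.1). Its zero $(s_0,v)\in U$ is a local minimum. Hence $v=v_0+s_0v_1>0$, and the cubic $\bar p(s)=p(s)+\lambda s^3$ has a local minimum of value zero at $s_0$. Its leading coefficient is positive, so

$$
f(s,v)\ge\bar p(s)>0\qquad(s>s_0).\tag{4.3}
$$

Thus $f\ge0$ on the whole orthant, so $f$ is valid and Proposition 4.4 applies.

Finally, suppose (3.1) is a representation. Dropping the normalization $M_{00}=1$, form the shadow

$$
K=\{\theta:\ M_{00}\ge0,\ \mathcal A(X)=\mathcal D(\theta)\text{ for some }X\in\mathcal{CP}_N\}.\tag{4.4}
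$$

Its section $M_{00}=1$ lies between the relative interior of $\Theta$ and $\overline\Theta$. By convexity, points with $M_{00}>0$ are dense in $K$. So $\overline K$ is the closed cone generated by $\Theta$, a contradiction. ∎

### 4.3. General Statistics

Put $k=n-7$ and write $c=(\xi,u,v)\in\mathbb R^k_+\times\mathbb R^3_+\times\mathbb R^4_+$. For a function $g(\xi)$, let $\mathcal K_g$ be the closed convex cone generated by $(0,1)$ and the points $(\hat c\hat c^T,g(\xi))$.

**Proposition 4.6.** *Suppose $g$ satisfies (A1) and $\mathcal K_g$ is the closure of a shadow.*

*(i) There are finitely many quadratics such that $g$ agrees at each point with one of them.*

*(ii) Suppose $g=\max(q_1,q_2)$ near a point $\xi_0>0$, for quadratics $q_1,q_2$. If $p=q_1-q_2$ vanishes at $\xi_0$ with nonzero gradient, then $p$ vanishes on its tangent hyperplane at $\xi_0$.*

*Proof.* **Step 1: The statistic is semialgebraic.** Given $\xi$ and $\epsilon>0$, assumption (A1) provides $\Lambda$ such that

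$$
g(\xi')\ge g(\xi)-\epsilon-\Lambda\|\xi'-\xi\|^2\qquad\text{for all }\xi'\ge0.
$$

This is a linear inequality valid on $\mathcal K_g$. Hence $g(\xi)=\min\{\gamma:(\hat c\hat c^T,\gamma)\in\mathcal K_g\}$, which is semialgebraic.

**Step 2: A forbidden configuration.** We show that the following objects cannot exist together:

- a possibly degenerate triangle $\Delta=\operatorname{conv}\{\xi^1,\xi^2,\xi^3\}\subset\mathbb R^k_+$;
- an affine function $\sigma$ with $\sigma(\Delta)=[0,\delta]$, and a semialgebraic curve $\xi(s)\in\Delta$ with $\sigma(\xi(s))=s$;
- a function $\Psi$, equal to a quadratic plus a positive multiple of $g$, such that $\psi(s)=\Psi(\xi(s))$ is cubic-like and $\Psi\ge\psi\circ\sigma$ on $\Delta$.

Suppose they exist. Choose semialgebraic barycentric coordinates $u(s)$ for $\xi(s)$. Let $\Phi(s,v)$ be the generator of $\mathcal K_g$ at $c=(\xi(s),u(s),v)$. For a test function $f=q+\lambda\psi$, put

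$$
F(\xi,v)=q(\sigma(\xi),v)+\lambda\Psi(\xi),\qquad
\Pi(\xi,u)=\Big\|\xi-\sum_iu_i\xi^i\Big\|^2+(1-e^Tu)^2.
$$

By (4.1), the function $\underline F(\xi)=\min_{v\ge0}F(\xi,v)$ is continuous and bounded below by a quadratic. It is nonnegative on $\Delta$. On the orthant, $\Pi$ vanishes only if $\xi\in\Delta$, and outside a compact set it exceeds a positive multiple of $\|(\xi,u)\|^2$.

It follows that for each $\epsilon>0$ there is $\nu$ with $\underline F+\epsilon+\nu\Pi\ge0$. Growth gives this outside a compact set. Inside that set, $\Pi$ is bounded away from zero wherever $\underline F+\epsilon\le0$.

So $F+\epsilon+\nu\Pi$ defines an element of $\mathcal K_g^*$, and its composition with $\Phi$ is $f+\epsilon$. Every test function is therefore valid, contrary to Proposition 4.4.

**Step 3: Proof of (i).** The function $g$ is analytic on a dense open semialgebraic subset of the open orthant. Suppose a third derivative is nonzero at a point $\xi_0$ of this set. Choose $d$ with $D^3g(\xi_0)[d,d,d]=6$. Take $\xi(s)=\xi_0+sd$, let $\Delta$ be a short segment of this ray, and let $\Psi$ be $g$ minus its second-order Taylor polynomial at $\xi_0$. This is forbidden by Step 2.

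Hence $g$ is quadratic on each of the finitely many components of that set. Continuity gives (i).

**Step 4: Proof of (ii).** Otherwise there is a tangent direction $d$ with $p(\xi_0+d)\ne0$. Use coordinates $(s,t)$ on the plane $\xi_0+sd+t\nabla p(\xi_0)$, and extend them to affine functions on $\mathbb R^k$. Near the origin of this plane, the zeros of $p$ form a semialgebraic curve

$$
t=\chi(s)=\kappa s^2+O(s^3),\qquad\kappa\ne0.
$$

For small $\delta$, the triangle $\Delta=\{0\le s\le\delta,\ |t|\le s\}$ contains the arc over $[0,\delta]$. On $\Delta$,

$$
2g-q_1-q_2=|p|\ge C_1|t-\chi(s)|
$$

for some $C_1>0$. For large $\Lambda$, the function

$$
\Psi=st/\kappa+\Lambda(2g-q_1-q_2)
$$

therefore satisfies $\Psi\ge s\chi(s)/\kappa$ on $\Delta$, with equality on the arc. The right side is cubic-like for small $\delta$. This is again forbidden by Step 2. ∎

We can now prove the main result.

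**Theorem 4.7.** *Assume (A1)–(A3), and suppose that each statistic depends on at most $n-7$ coordinates. Then (P) has a completely positive representation if and only if every statistic is piecewise quadratic.*

The omitted coordinates may differ from one statistic to another.

*Proof.* Sufficiency follows from Proposition 3.1 and Theorem 3.3. For necessity, fix a statistic $g$. After relabeling, it is a function on $\mathbb R^k_+$, and we may assume $k\ge1$.

**Step 1: Passing to one statistic.** As in Corollary 4.5, the shadow (4.4) is dense in the closed cone generated by $\Theta$. Delete the other statistics, change the sign of $g$ if desired, and add the ray through $(0,1)$. This shows that $\mathcal K_g$ and $\mathcal K_{-g}$ are closures of shadows.

By Proposition 4.6(i), $g$ agrees at each point with one of finitely many distinct quadratics $q_i$. In particular, $-g$ also satisfies (A1). So Proposition 4.6(ii) applies wherever $g$ is locally a maximum or a minimum of two quadratics.

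**Step 2: A polyhedral subdivision.** Only finitely many hyperplanes are contained in the sets $\{q_i=q_j\}$, $i\ne j$. Remove them from the open orthant, and let $\Omega$ be one of the resulting convex cells. It suffices to show that $g$ is a single quadratic on $\Omega$.

Every difference $q_i-q_j$ with a zero in $\Omega$ is irreducible of degree two over $\mathbb R$. In particular, it vanishes on no hyperplane. Delete from $\Omega$ the singular zeros of these differences, and the common zeros of nonproportional ones. The deleted set is relatively closed, semialgebraic and of dimension at most $k-2$. The remainder $\Omega'$ is therefore connected and dense in $\Omega$.

**Step 3: No change of piece within a cell.** Near a point of $\Omega'$ at which no difference vanishes, continuity makes $g$ a single $q_i$.

At any other point of $\Omega'$, the vanishing differences are multiples of one quadratic with nonzero gradient. Its zero set locally has two sides, on which $g$ equals $q_i$ and $q_j$, say. If $i\ne j$, then $q_i-q_j$ vanishes at the point and changes sign across this hypersurface. So $g$ is locally $\max(q_i,q_j)$ or $\min(q_i,q_j)$. By Proposition 4.6(ii), $q_i-q_j$ vanishes on a hyperplane, which is impossible.

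Thus $g$ is locally a single quadratic on $\Omega'$. By connectedness and continuity, it is a single quadratic on $\overline\Omega$. ∎

**Remark.** Some condition on the dimension is needed. For $n=1$, moments of any order are described by semidefinite Hankel constraints. We do not claim that seven is the smallest possible number of omitted coordinates.

## 5. Extensions

### 5.1. Nonpolyhedral Feasible Regions

The same argument identifies the deterministic problems to which the two-moment model applies.

**Corollary 5.1.** *Let $\mathcal Y\subset\mathbb R^k$ be nonempty and compact, with $k\le n-7$. Put $Z(c)=\max_{x\in\mathcal Y}\sum_{j\le k}c_jx_j$ and $L=0$. A program (3.1) equals $Z_P$ on the relative interior of $\Theta$ if and only if $Z$ is a maximum of finitely many linear functions on $\mathbb R^n_+$.*

*Proof.* Given such a program, consider the pairs $(M,\gamma)$ with $M\in\mathcal{CP}_{n+1}$ and $\gamma\ge-C\bullet X$ for some feasible $X$. They form a shadow. The pairs with $M$ interior are dense both in this shadow and in $\mathcal K_{-Z}$, so its closure is $\mathcal K_{-Z}$.

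By Proposition 4.6(i), on a dense open set $Z$ is locally one of finitely many quadratics. Homogeneity makes these pieces linear, and convexity makes $Z$ their maximum.

Conversely, use $Z$ as a statistic in (C), with $\mathcal X=\{0\}$. By Theorem 3.3, the feasible data form the closure of the set of pairs $(M,\mathbf E[Z])$. Maximizing the last coordinate gives $Z_P(M)$ at every interior $M$, where this concave function is continuous. ∎

### 5.2. Approximating Higher Moments

By Corollary 4.5, when $n\ge5$ no fixed order approximates a higher moment cone arbitrarily well. An order that grows logarithmically does suffice to approximate the bound.

**Proposition 5.2.** *Assume (A2) and (A3). Fix $d\ge3$, and prescribe all moments up to degree $d$. For $0<\epsilon<1/2$, there is a program (3.1) of order $O(n^d\log(1/\epsilon))$ with value $V_\epsilon\ge Z_P$. For each relatively interior $\theta$, we have $V_\epsilon(\theta)\le Z_P(\theta)+O(\epsilon)$ as $\epsilon\downarrow0$, with a constant depending on $\theta$ and $\mathcal X$.*

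*Proof.* Map $c$ to the point $u=\hat c/e^T\hat c$ of the simplex, and weight its distribution by $(e^T\hat c)^d$. The prescribed moments become the integrals $\theta_a$ of the monomials $u^a$ of degree $d$. The objective becomes the integral of $u_0^{d-1}Z(u_1,\dots,u_n)$. The total mass $\omega$ is linear in $\theta$.

Yarotsky [21, Proposition 3] approximates multiplication on a bounded square, to accuracy $\epsilon$, with $O(\log(1/\epsilon))$ hinges. Hence $O(n^d\log(1/\epsilon))$ hinges give linear forms $m_a$ in $w$ with $|m_a-u^a|\le\epsilon$ on the simplex.

In (C), replace $c$ by $u$, and replace the fourth line of constraints by

$$
\langle(e^Tu-\alpha)^2\rangle=0,\qquad\langle\alpha^2\rangle=\omega,\qquad|\langle\alpha m_a\rangle-\theta_a|\le\epsilon\omega.
$$

Maximize $\sum_j\langle x_jm_{a(j)}\rangle+\epsilon\langle\alpha^2\rangle\max_{x\in\mathcal X}e^Tx$, where $u^{a(j)}=u_0^{d-1}u_j$. Every feasible distribution gives a feasible matrix of value at least $\mathbf E[Z]$.

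Conversely, Proposition 3.2 turns a feasible matrix into a finitely supported measure on the simplex. Its moments are within $2\epsilon\omega$ of $\theta$, and its objective is at least the value of the matrix minus $O(\epsilon)$. Move its atoms slightly off $u_0=0$ and undo the change of variables. The estimate follows because the homogeneous extension of $Z_P$ is concave, hence Lipschitz near $\theta$. ∎

## 6. Applications

### 6.1. An Order Statistic with Known Skewness

A representation is required to detect infeasible data. The next result shows that the obstruction persists without this requirement. The objective $\max(c_1,1)$ is the value of a linear program with one random and one constant coefficient. It is also, up to a constant, the loss in Scarf's newsvendor bound [17].

**Theorem 6.1.** *Let $n\ge5$ and $Z(c)=\max(c_1,1)$, and let $c_1^3$ be the only statistic. No program (3.1) equals $Z_P$ throughout the relative interior of $\Theta$.*

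*Proof.* Suppose one does. Let $\mathcal M$ be the cone generated by $\Theta$, which has nonempty interior, and extend $Z_P$ homogeneously. Let $\mathcal K$ be the closure of the shadow

$$
\{(\theta,t):\ M\in\mathcal{CP}_{n+1},\ t\le C\bullet X\text{ for some feasible }X\}.
$$

For $\theta\in\operatorname{int}\mathcal M$, we have $(\theta,t)\in\mathcal K$ exactly when $t\le Z_P(\theta)$. Adding small multiples of an interior point shows that $\mathcal K$ contains every $(\phi(c),Z(c))$. Take $\psi=s^3$, $\delta=1$ and $\Phi(s,v)=(\phi(s,v,0),1)$. By Proposition 4.4, it suffices to show that every test function $f$ is valid.

**Step 1: A second contact point.** Use the notation of (4.3). The maximum

$$
\kappa=\max_{s\ge1}\frac{s-1}{\bar p(s)}
$$

is positive and is attained at some $s_1>1$. Then $\kappa f+1\ge Z$ on the orthant. Equality holds at $c^i=(s_i,v_0+s_iv_1,0)$ for $i=0,1$. Since $v_1>0$, the first five coordinates of both points are positive.

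Let $\ell$ be the linear functional with $\ell(\phi(c),t)=\kappa f(c)+1-t$. It is nonnegative on the part of $\mathcal K$ over $\operatorname{int}\mathcal M$, and it vanishes at

$$
(\theta^*,t^*)=\sum_{i=0}^1(\phi(c^i),Z(c^i))\in\mathcal K.
$$

**Step 2: Validity on all of $\mathcal K$.** Two-point laws with fixed mean and variance are parametrized continuously by their skewness. Perturbing our two-point measure along its line therefore shows that $\theta^*+(0,\zeta)\in\mathcal M$ for all small $|\zeta|$.

Take $(\theta',t')\in\mathcal K$ with $\theta'=(M',\gamma')$ and $M'\in\operatorname{int}\mathcal{CP}_{n+1}$. Such points are dense in $\mathcal K$. The interior of $\mathcal M$ projects onto that of $\mathcal{CP}_{n+1}$, so some $(M',\gamma'')$ is interior to $\mathcal M$. For small $\epsilon>0$,

$$
\theta^*+\epsilon\theta'=\big(\theta^*+(0,\epsilon(\gamma'-\gamma''))\big)+\epsilon(M',\gamma'')\in\operatorname{int}\mathcal M.
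$$

Hence $0\le\ell(\theta^*+\epsilon\theta',t^*+\epsilon t')=\epsilon\ell(\theta',t')$. So $\ell\in\mathcal K^*$, and $f=\kappa^{-1}\ell\circ\Phi$ is valid. ∎

### 6.2. Project Networks

Let $c_j$ be the duration of activity $j$, and let $t_j$ be a fixed planned duration. The $n$ hinges $(c_j-t_j)^+$ express every expected overrun, and every second or cross moment of overruns and early finishes. By Theorem 3.3, all of these can be added to the covariance data with a cone of order $4n+1$.

One can also prescribe the mean and second moment of the completion time of a subproject. The longest-path recursion needs at most one hinge per arc of the subproject. In contrast, by Corollary 4.5, the third moment of one duration admits no representation once there are five activities.

## 7. Conclusion

Under (A1)–(A3), and for statistics that each omit seven coefficients, the cross moment model extends exactly to piecewise quadratic information. Asymmetry can be described exactly through partial moments, while a third moment can only be approximated.

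The negative results concern completely positive matrices and data that enter the right-hand side linearly. They do not cover tensor cones, or programs built nonlinearly from the data. We leave open the least number of omitted coordinates in Theorem 4.7 and the case of discontinuous statistics.
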